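\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{\bfseries Theorem}
\newtheorem{lem}{\bfseries Lemma}
\newtheorem{cor}{\bfseries Corollary}
\newtheorem{rem}{\it Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\rk}{\operatorname{rk}_+}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}{\par\noindent{\em Proof.}\quad}{\hfill$\Box$\par\medskip}

\title{\Large\bf A SQUARE-ROOT LAW FOR LINEAR CERTIFICATES OF $\eps$-OPTIMALITY IN REVERSE CONVEX OPTIMIZATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\sl Abstract.}
El Maghri and Sellak express global $\eps$-optimality in a reverse convex program by a continuum of subdifferential conditions. We ask how many linear inequalities suffice instead, if auxiliary variables are allowed. In fixed dimension $n\ge2$, for a Lipschitz convex objective with bounded sublevel sets, $\eps$-optimality can be certified up to an extra tolerance $\tau$ by $O(\tau^{-(n-1)/4}\log(1/\tau))$ inequalities. The exponent is optimal, and is half of the one needed without auxiliary variables. Behind this is a theorem on arbitrary convex bodies in the unit ball: each lies within distance $\tau$ of a polytope with that extension complexity. Its proof rests on an $L^2$ inequality for $\eps$-subdifferentials. In the plane we obtain an exact result: every convex polygon with $N$ edges has extension complexity $O(\sqrt N)$. This matches the known lower bound and improves Shitov's bound $O(N^{2/3})$.\par}

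\section{Introduction}

A reverse convex program asks for the minimum of a convex function outside a convex region:
$$
\mbox{(ROP)}\qquad \operatorname{Min}\ f(x)\quad\mbox{subject to}\quad h(x)\ge0,\quad x\in\R^n,
$$
where $f$ and $h$ are convex. A feasible point $\bar x$ is $\eps$-optimal exactly when the convex set $\{f<f(\bar x)-\eps\}$ is contained in the convex set $\{h<0\}$. Every proof of global optimality has to establish this inclusion.

On the theoretical side, El Maghri and Sellak \cite{ems}, extending Hiriart-Urruty's condition for exact solutions \cite{hir}, express the inclusion at a point with $h(\bar x)=0$, under suitable hypotheses, as
\begin{equation}\label{crit}
\forall\eps'\ge0,\qquad \partial_{\eps'}h(\bar x)\subseteq\bigcup_{\alpha>0}\partial_{\alpha\eps+\eps'}(\alpha f)(\bar x).
\end{equation}
This is one condition for each approximate subgradient of $h$. On the numerical side, outer approximation methods \cite{tuy} look for a finite substitute, namely a polyhedron between the two sets. It is then natural to ask how small such a linear proof can be.

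Without auxiliary variables the answer is classical. By Dudley \cite{dud} and Bronshtein and Ivanov \cite{bi}, a convex body in the unit ball can be approximated within $\tau$ using $O(\tau^{-(n-1)/2})$ inequalities, and the ball itself needs that many. With auxiliary variables, Ben-Tal and Nemirovski \cite{bn} showed that the ball needs only $O(\log(1/\tau))$ in fixed dimension. Their construction depends on the symmetry of the ball.

Much less is known in the absence of symmetry. The least number of inequalities that describe a polytope with auxiliary variables is called its extension complexity. Fiorini, Rothvo\ss\ and Tiwary \cite{frt} proved that it is at least $\sqrt{2N}$ for some polygons with $N$ edges, and Shitov \cite{shi} proved that it is $O(N^{2/3})$ for all of them. Kwan, Sauermann and Zhao \cite{ksz} obtained $O(\sqrt N)$ for polygons inscribed in a circle, and for the convex hull of $N$ random points of a sphere of fixed dimension. Recently Black, Hertrich, Kober and Loho \cite{bhkl} reached $O(\sqrt N)$ for all polygons in a relaxed model that allows the difference of two linear programs. They record the original question as open.

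In this paper we show that auxiliary variables halve Dudley's exponent for every convex body, in every fixed dimension $n\ge 2$, at the cost of one logarithmic factor. No smaller exponent is possible (Theorem \ref{body}). For (ROP) with a Lipschitz objective and bounded sublevel sets, this characterizes $\eps$-optimality by certificates whose size is optimal up to logarithms (Theorem \ref{rop}). For polygons we remove both the approximation and the logarithm, and so determine the order of their worst-case extension complexity (Theorem \ref{polygon}). All our bounds count inequalities with real coefficients. We make no claim about the time needed to find or check them.

We take one basic device from \cite{shi,ksz}: distant parts of the boundary share variables, and the error caused by the sharing is absorbed by a coarse model. The difficulty is that on a general convex body distant parts can interact strongly, for instance along flat faces. We control these interactions by an $L^2$ bound for $\eps$-subdifferentials, and in the plane by a comparison with distances on a line.

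\section{A factorization approach}

Throughout, $B$ is the Euclidean unit ball of $\R^n$, $\sigma_K$ is the support function of $K$, and $|G|$ is the Lebesgue measure of a set $G$. The letters $c,C$ denote positive constants that depend only on the dimension.

The {\em extension complexity} $\xc(P)$ of a polyhedron $P\subseteq\R^n$ is the least $r$ such that $P$ is the projection of a set of pairs $(x,z)$ defined by $r$ linear inequalities and any number of linear equations. Let $\bar x\in\dom f$ be feasible for (ROP). An {\em $\eps$-certificate} for $\bar x$ is a polyhedron $P$ such that
$$
\{f<f(\bar x)-\eps\}\ \subseteq\ P\ \subseteq\ \{h<0\}.
$$
Its {\em size} is $\xc(P)$. A point that has an $\eps$-certificate is clearly $\eps$-optimal.

The {\em nonnegative rank} $\rk S$ of a kernel $S:U\times V\to\R_+$ is the least $r$ such that $S(u,v)=\sum_{i=1}^ra_i(u)b_i(v)$ with $a_i,b_i\ge0$. It is subadditive under sums of kernels and under finite partitions of $U$ or $V$. The following form of Yannakakis's theorem \cite{yan} is well known (see \cite{bfps}).

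\begin{lem}\label{fact}
Let $\mathcal L$ be a family of affine functions that are nonnegative on a nonempty set $K\subseteq\R^n$, and let $S(\ell,x)=\ell(x)$ on $\mathcal L\times K$ have finite nonnegative rank. Then:
\begin{itemize}
\item[(a)] There is a polyhedron $P\supseteq K$ on which every $\ell\in\mathcal L$ is nonnegative, with $\xc(P)\le\rk S$.
\item[(b)] Every polyhedron $P\supseteq K$ on which all $\ell\in\mathcal L$ are nonnegative satisfies $\rk S\le\xc(P)+1$.
\end{itemize}
\end{lem}

\begin{pf}
(a) Given a factorization, let $P$ consist of the $x$ for which some $z\in\R^r_+$ satisfies $\ell(x)=\sum_ia_i(\ell)z_i$ for all $\ell\in\mathcal L$. These equations define an affine subspace, so finitely many of them suffice.

(b) By Farkas's lemma, each $\ell$ agrees on the lifted polyhedron with a nonnegative combination of the constant $1$ and the slacks of the $\xc(P)$ inequalities. Evaluate these at a fixed lift of each $x\in K$.
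\end{pf}

This explains the link with (\ref{crit}). Suppose $h(\bar x)=0$, let $x^*\in\partial_{\eps'}h(\bar x)$, and put $\ell(x)=\eps'-\ip{x^*}{x-\bar x}$. Condition (\ref{crit}) asks for a multiplier $\alpha$ with $\ell\ge\alpha(f(\bar x)-\eps-f)$, separately for each such $\ell$. Since $\ell\ge-h$, a certificate of size $r$ expresses all these functions at once, on the sublevel set, as nonnegative combinations of the same $r+1$ nonnegative functions.

\section{Auxiliary results}

For a proper lower semicontinuous convex function $\varphi$ on $\R^d$, $d\ge1$, with conjugate $\varphi^*$, put
$$
D(x,y)=\varphi(x)+\varphi^*(y)-\ip xy\in[0,+\infty].
$$
Thus $\partial_\delta\varphi(x)=\{y: D(x,y)\le\delta\}$. For $\delta>0$ consider the operator
$$
T_\delta v(x)=\int_{\partial_\delta\varphi(x)}v(y)\,dy.
$$
Our first lemma bounds it independently of $\varphi$. The proof uses the classical idea of placing an operator in an analytic family \cite{ste}.

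\begin{lem}\label{L2}
The norm of $T_\delta$ on $L^2(\R^d)$ is at most $e\,(2\pi\delta)^{d/2}$.
\end{lem}

\begin{pf}
It suffices to show, for nonnegative $u,v\in L^2$, that
\begin{equation}\label{gauss}
\iint e^{-D(x,y)/\delta}u(x)v(y)\,dx\,dy\le(2\pi\delta)^{d/2}\|u\|_2\|v\|_2.
\end{equation}
By monotone convergence we may assume that $u$ and $v$ are bounded and vanish outside bounded sets on which $\varphi$ and $\varphi^*$, respectively, are bounded. Integrating over these sets, we obtain an entire function
$$
F(\zeta)=\iint e^{-\zeta D(x,y)}u(x)v(y)\,dx\,dy .
$$
It is bounded for $\operatorname{Re}\zeta\ge0$, because $D\ge0$. For real $t\ne0$,
$$
F(it)=\iint e^{it\ip xy}\,\big(ue^{-it\varphi}\big)(x)\,\big(ve^{-it\varphi^*}\big)(y)\,dx\,dy,
$$
so Plancherel's theorem gives $|F(it)|\le(2\pi/|t|)^{d/2}\|u\|_2\|v\|_2$. Hence $\zeta^dF(\zeta)^2$ has polynomial growth in the right half-plane, and modulus at most $(2\pi)^d\|u\|_2^2\|v\|_2^2$ on its boundary. By the Phragm\'en--Lindel\"of principle the same bound holds at $\zeta=1/\delta$. This is (\ref{gauss}).
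\end{pf}

Let $Q=[-1,1]^d$. In the next two lemmas $\varphi$ is finite on $\R^d$ and $\dom\varphi^*\subseteq2Q$. Put $\eta=1/(3d+3)$ and $\lambda=\eta/10$. Call $x$ and $x'$ {\em $\delta$-close} if
$$
\frac1{1+\eta}\le\frac{D(x',y)+\delta}{D(x,y)+\delta}\le1+\eta\qquad\mbox{for all }y\in\dom\varphi^*.
$$
A set is {\em $\delta$-separated} if no two distinct points of it are $\delta$-close. Define
$$
M_\delta(x)=x+\{v:\ \ip v{y-y'}\le\lambda\delta\ \mbox{ for all }y,y'\in\partial_\delta\varphi(x)\}.
$$
These sets are functional versions of the Macbeath regions used in polytope approximation \cite{am,afm}, and they have the usual properties of such regions.

\begin{lem}\label{cell}
Let $0<\delta\le1$.
\begin{itemize}
\item[(a)] If $x'\in M_\delta(x)$, then $\partial_{2\delta}\varphi(x)\subseteq\partial_{3\delta}\varphi(x')$.
\item[(b)] The sets $M_\delta(x)$, with $x$ in a $\delta$-separated set, are pairwise disjoint. A $\delta$-separated subset of $Q$ has at most $C\delta^{-d}$ points.
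\item[(c)] If $\partial_\delta\varphi(x)$ has nonempty interior, then $|M_\delta(x)|\,|\partial_\delta\varphi(x)|\ge c\,\delta^d$.
\end{itemize}
\end{lem}

\begin{pf}
Let $x'=x+v\in M_\delta(x)$ and $y_0\in\partial\varphi(x)$. For $y\in\dom\varphi^*$ and $t=D(x,y)$, convexity gives $y_0+\frac{\delta}{\delta+t}(y-y_0)\in\partial_\delta\varphi(x)$. Hence $|\ip v{y-y_0}|\le\lambda(\delta+t)$, and so
$$
0\le D(x',y_0)=\sup_y\{\ip v{y-y_0}-D(x,y)\}\le\lambda\delta.
$$
Since $D(x',y)-D(x,y)=D(x',y_0)-\ip v{y-y_0}$, we get
$$
|D(x',y)-D(x,y)|\le2\lambda\,(D(x,y)+\delta).
$$
This proves (a). As $(1+2\lambda)/(1-2\lambda)\le1+\eta$, it also shows that two points whose regions meet are $\delta$-close. The rest of (b) follows from $M_\delta(x)\supseteq x+\frac{\lambda\delta}{4d}Q$.

For (c), John's theorem gives a point $y_1$ and a centered ellipsoid $E$ with $y_1+E\subseteq\partial_\delta\varphi(x)\subseteq y_1+dE$. Then $M_\delta(x)\supseteq x+\frac{\lambda\delta}{2d}E^\circ$, and $|E|\,|E^\circ|$ depends only on $d$.
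\end{pf}

The next lemma combines the variable sharing of \cite{shi,ksz} with a random superimposed code (cf.\ \cite{ks}).

\begin{lem}\label{hash}
Let $y_1,\dots,y_m\in\dom\varphi^*$, $\eps>0$, and $S(x,i)=D(x,y_i)+2\eps$ for $x\in Q$. Let $(x_b,\delta_b)$, $1\le b\le A$, be pairs in $Q\times(0,1]$ such that every $x\in Q$ is $\delta_b$-close to $x_b$ for some $b$. Suppose that each set
$$
I_b=\{i:\ S(x_b,i)\le\delta_b\}
$$
has at most $k$ elements, where $k\ge1$ is an integer. Then $\rk S\le2(d+1)A+Ck\log(2Am)$.
\end{lem}

\begin{pf}
Let $p=\lceil512\log(2Am)\rceil$, and choose maps $\pi_1,\dots,\pi_p:\{1,\dots,m\}\to\{1,\dots,32k\}$ independently and uniformly at random. Call $j$ a {\em collision} for $(b,i)$ if $\pi_j(i)\in\pi_j(I_b\setminus\{i\})$. This event has probability at most $1/32$. By Hoeffding's inequality, a given pair has more than $p/16$ collisions with probability at most $e^{-p/512}\le1/(2Am)$. Fix maps for which no pair does. Let $p_{b,i}\ge p/2$ be the number of $j$ that are not collisions for $(b,i)$.

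Assign each $x\in Q$ to one $b$ such that $x$ is $\delta_b$-close to $x_b$. For $x$ assigned to $b$, put $W_{j,l}(x)=S(x,i')/p_{b,i'}$ if $i'$ is the only element of $I_b$ with $\pi_j(i')=l$. Put $W_{j,l}(x)=0$ if there is no such element or more than one. The kernel
$$
W(x,i)=\sum_{j=1}^pW_{j,\pi_j(i)}(x)
$$
has nonnegative rank at most $32kp$. It remains to show that, on the points assigned to a fixed $b$, the kernel $S-W$ is nonnegative and has nonnegative rank at most $2(d+1)$.

If $i\in I_b$, then $W(x,i)=S(x,i)$. If $i\notin I_b$, then $S(x,i)-W(x,i)$ equals
$$
U(x,i):=S(x,i)-\sum_{i'\in I_b}\gamma_{i,i'}S(x,i'),
$$
where the $\gamma_{i,i'}\ge0$ do not depend on $x$ and $\sum_{i'}\gamma_{i,i'}\le\frac p{16}\cdot\frac2p=\frac18$. We use the same formula to define $U(x_b,i)$. With $s=S(x_b,i)>\delta_b$, we have $U(x_b,i)\ge7s/8$. Closeness gives $|S(x,i')-S(x_b,i')|\le\eta(S(x_b,i')+\delta_b)$ for every index $i'$. Therefore
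\begin{equation}\label{flat}
|U(x,i)-U(x_b,i)|\le2\eta s+\tfrac14\eta\delta_b\le3\eta\,U(x_b,i)=\frac{U(x_b,i)}{d+1}.
\end{equation}
The vectors $e(x)=U(x,\cdot)-U(x_b,\cdot)$ depend linearly on $(x-x_b,\varphi(x)-\varphi(x_b))$, so they span a space of dimension at most $d+1$. In the closure of their set choose a basis of maximal volume, and complete it with zero vectors to $e_1,\dots,e_{d+1}$. By Cramer's rule, $e(x)=\sum_j\theta_j(x)e_j$ with $|\theta_j(x)|\le1$. Hence
$$
U(x,\cdot)=\sum_{j=1}^{d+1}\sum_\pm\frac{1\pm\theta_j(x)}2\Big(\frac{U(x_b,\cdot)}{d+1}\pm e_j\Big),
$$
and all factors are nonnegative by (\ref{flat}).
\end{pf}

We can now factorize the gap between a convex function and its affine minorants.

\begin{thm}\label{func}
Let $\varphi_0:\R^d\to\R$ be convex and $1$-Lipschitz, and let $0<\eps\le1/2$. Let $\mathcal G$ be the set of affine functions $g$ with $g\le\varphi_0$ on $Q$. Then the kernel $\varphi_0(x)+\eps-g(x)$ on $Q\times\mathcal G$ has nonnegative rank at most $C\eps^{-d/4}\log(1/\eps)$.
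\end{thm}

\begin{pf}
Adding a positive constant to a kernel costs one term. So it suffices to treat $\varphi_0+5\eps-g$ when $\eps$ is a power of $1/2$. Put $N=\eps^{-d/2}$ and
$$
\varphi(x)=\varphi_0(x)+\tfrac{\eps}{2d}\|x\|_1.
$$
Then $\dom\varphi^*\subseteq2Q$, and $\varphi_0\le\varphi\le\varphi_0+\eps$ on $Q$. For $x\in Q$ the set $\partial_\eps\varphi(x)$ contains $\partial\varphi_0(x)+\frac\eps{2d}Q$. Hence $M_\eps(x)\subseteq x+\lambda dQ\subseteq2Q$, and Lemma \ref{cell}(c) applies at $x$ for all $\delta\in[\eps,1]$.

\smallskip\noindent
{\em Step 1: choice of the minorants.} Let $\{\xi_1,\dots,\xi_m\}$ be a maximal $\eps$-separated subset of $Q$. Choose $y_i$ uniformly at random in $G_i=\partial_\eps\varphi(\xi_i)$. Every $x\in Q$ is $\eps$-close to some $\xi_i$, so for any outcome
\begin{equation}\label{net}
\min_iD(x,y_i)\le2\eps\qquad(x\in Q).
\end{equation}
Let $w=\sum_i\mathbf 1_{G_i}/|G_i|$. The three parts of Lemma \ref{cell} give
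$$
w(y)\le C\eps^{-d}\sum_{i:\ y\in G_i}|M_\eps(\xi_i)|\le C\eps^{-d}\,|\{x\in2Q: D(x,y)\le3\eps\}|=C\eps^{-d}\,T^*_{3\eps}\mathbf 1_{2Q}(y).
$$
By Lemma \ref{L2}, $\|w\|_2\le CN$. Since $w$ vanishes outside $2Q$, also $m=\int w\le CN$.

\smallskip\noindent
{\em Step 2: an incidence bound at all scales.} Let $\nu_\delta(x)$ be the number of $i$ with $D(x,y_i)\le\delta$. Its expectation is $T_\delta w(x)$, while $|\partial_\delta\varphi(x)|=T_\delta\mathbf 1_{2Q}(x)$. Consider
$$
H=\sum_{\delta\in\{\eps,2\eps,4\eps,\dots,1/2\}}\delta^{-d}\int_{\R^d}|\partial_{3\delta}\varphi(x)|\,\nu_{3\delta}(x)\,dx.
$$
By the Cauchy--Schwarz inequality and Lemma \ref{L2}, each term has expectation at most
$$
\delta^{-d}\|T_{3\delta}\mathbf 1_{2Q}\|_2\|T_{3\delta}w\|_2\le CN.
$$
Fix the $y_i$ so that $H\le CN\log(1/\eps)$.

\smallskip\noindent
{\em Step 3: choice of a scale at each point.} Let $S(x,i)=D(x,y_i)+2\eps$ and $k=\lceil\sqrt N\rceil$. For $x\in Q$, let $\delta(x)$ be the largest $\delta\in\{\eps,2\eps,4\eps,\dots,1\}$ such that $S(x,i)\le\delta$ for at most $k$ indices $i$. It exists because $S\ge2\eps$. Let $V_\delta$ be a maximal $\delta$-separated subset of $\{x\in Q:\delta(x)=\delta\}$. The pairs $(x,\delta)$ with $x\in V_\delta$ satisfy the hypotheses of Lemma \ref{hash}. Let $A$ be their number.

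The set $V_1$ has at most $C$ points. If $\delta<1$ and $x\in V_\delta$, then $\nu_{2\delta}(x)>k$ by the maximality of $\delta(x)$. By Lemma \ref{cell}(a), every $x'\in M_\delta(x)$ then satisfies
$$
\nu_{3\delta}(x')>k,\qquad|\partial_{3\delta}\varphi(x')|\ge|\partial_\delta\varphi(x)|.
$$
By Lemma \ref{cell}(c), the region $M_\delta(x)$ contributes at least $ck$ to the term of $H$ with index $\delta$. For fixed $\delta$ these regions are disjoint. Thus $A\le C+CH/k$, and Lemma \ref{hash} gives
$$
\rk S\le C\sqrt N\log(1/\eps).
$$

\noindent
{\em Step 4: all minorants.} Put $\ell_i(x)=\ip x{y_i}-\varphi^*(y_i)$ and let $g\in\mathcal G$. By (\ref{net}), $g\le\max_i\ell_i+2\eps$ on $Q$. The minimax theorem provides convex weights $\mu_i$ such that $g'=\sum_i\mu_i\ell_i+2\eps-g$ is nonnegative on $Q$. Being affine, $g'$ is a nonnegative combination of the $2d$ functions $1\pm x_j$. The identity
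$$
\varphi_0+5\eps-g=(\varphi_0+\eps-\varphi)+\sum_i\mu_iS(\cdot,i)+g'
$$
now bounds the required rank by $1+\rk S+2d$.
\end{pf}

\section{The main result}

We first state the result for convex bodies. No smoothness, curvature or symmetry is assumed.

\begin{thm}\label{body}
Let $n\ge2$.
\begin{itemize}
\item[(a)] For every nonempty compact convex set $K\subseteq B$ and every $0<\tau\le1/2$, there is a polytope $P$ with
$$
K\subseteq P\subseteq K+\tau B,\qquad \xc(P)\le C\,\tau^{-(n-1)/4}\log(1/\tau).
$$
\item[(b)] For every sufficiently small $\tau>0$ there is a convex body $K$ with $\frac12B\subseteq K\subseteq B$ such that every polyhedron $P$ with $K\subseteq P\subseteq(1+2\tau)K$ satisfies
$$
\xc(P)\ge c\,\tau^{-(n-1)/4}\big/\sqrt{\log(1/\tau)}.
$$
This applies in particular if $K\subseteq P\subseteq K+\tau B$.
\end{itemize}
\end{thm}

\begin{pf}
(a) Consider the kernel $\sigma_K(u)+\tau-\ip ux$ for $\|u\|_\infty=1$ and $x\in K$. On the hyperplane of each of the $2n$ facets of the cube, $\sigma_K$ is a convex $1$-Lipschitz function of $d=n-1$ variables, and $u\mapsto\ip ux$ is an affine minorant of it. Theorem \ref{func} bounds the nonnegative rank on each facet. Lemma \ref{fact}(a) then gives $P\supseteq K$ of the required size with $\sigma_P(u)\le\sigma_K(u)+\tau\|u\|_\infty$ for all $u$. Hence $P\subseteq K+\tau B$.

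(b) We adapt the rounding and counting argument of \cite{rot,frt}. Let $\tau\le1/8$. Choose unit vectors $v_1,\dots,v_N$ with $\ip{v_i}{v_j}\le1-4\tau$ for $i\ne j$, where $N$ is of order $\tau^{-(n-1)/2}$. For $I\subseteq\{1,\dots,N\}$, let $K_I$ be the convex hull of $\frac12B$ and the $v_i$, $i\in I$. Suppose that for every $I$ some polyhedron between $K_I$ and $(1+2\tau)K_I$ has extension complexity at most $r-1$.

Fix $I$ and put $\beta_j=(1+2\tau)\sigma_{K_I}(v_j)\le2$. For $j\notin I$ we have $\beta_j\le1-2\tau$. By Lemma \ref{fact}(b),
$$
\beta_j-\ip{v_j}x=\ip{a_j}{z(x)}\qquad(x\in K_I)
$$
with $a_j,z(x)\in\R_+^r$. The left side is at most $3$. So after rescaling each term, and replacing both factors of any vanishing term by zero, we may assume $z(x)\in[0,1]^r$ and $a_j\in[0,3]^r$.

Let $q=1+n+r$ and $\gamma=\tau/(2q^2)$. Among the vectors $b_j=(\beta_j,-v_j,-a_j)\in[-3,3]^q$ choose a basis of their span with maximal volume. Every $b_j$ is a combination of this basis with coefficients in $[-1,1]$. Round the entries of the basis vectors toward zero to multiples of $\gamma$. Let $\Gamma$ be the $q\times q$ matrix with these rows, completed by zero rows. We claim that
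$$
i\in I\quad\Longleftrightarrow\quad\exists z\in[0,1]^r:\ \|\Gamma(1,v_i,z)\|_\infty\le q\gamma.
$$
For $i\in I$ take $z=z(v_i)$. Conversely, given such a $z$, the scalar product of $(1,v_i,z)$ with each unrounded basis vector is at most $2q\gamma$ in modulus. Its product with $b_i$ is therefore at most $2q^2\gamma=\tau$ in modulus. Thus $\beta_i-1\ge\ip{a_i}z-\tau\ge-\tau$, which forces $i\in I$.

So $\Gamma$ determines $I$, and $2^N\le(1+12q^2/\tau)^{q^2}$. Hence $q^2\ge cN/\log(1/\tau)$, which gives the stated bound for at least one $K_I$.
\end{pf}

The characterization of $\eps$-optimality follows.

\begin{thm}\label{rop}
Let $n\ge2$, let $f:\R^n\to\R$ be convex and $\Lambda$-Lipschitz, and let $h:\R^n\to\R\cup\{+\infty\}$. Let $h(\bar x)\ge0$, and suppose that $\{f\le f(\bar x)\}$ lies in a ball of radius $\rho>0$. Then, for $\eps\ge0$, the point $\bar x$ is $\eps$-optimal for {\rm(ROP)} if and only if, for every $0<\tau\le\Lambda\rho/2$, it has an $(\eps+\tau)$-certificate of size at most
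\begin{equation}\label{size}
C\Big(\frac{\Lambda\rho}\tau\Big)^{(n-1)/4}\log\frac{\Lambda\rho}\tau.
\end{equation}
Moreover, for every sufficiently small $\tau$ there is an instance with $\Lambda=1$, $\rho=2$, $h$ finite convex and $\bar x$ optimal, in which every $\tau$-certificate has size at least $c\,\tau^{-(n-1)/4}/\sqrt{\log(1/\tau)}$.
\end{thm}

\begin{pf}
Necessity: let $K=\{f\le f(\bar x)-\eps-\tau\}$. If $K$ is empty, take $P=\emptyset$. Otherwise Theorem \ref{body}(a), after scaling, gives $P$ of size at most (\ref{size}) with
$$
K\subseteq P\subseteq K+\tfrac\tau{2\Lambda}B\subseteq\{f<f(\bar x)-\eps\}\subseteq\{h<0\}.
$$

\noindent Sufficiency: $\bar x$ is $(\eps+\tau)$-optimal for all small $\tau>0$, hence $\eps$-optimal.

\smallskip\noindent Lower bound: take $K$ from Theorem \ref{body}(b). Let $f$ be half the gauge of $K$, let $h=f-\frac12-\tau$, and choose $\bar x$ with $h(\bar x)=0$. A $\tau$-certificate is closed and contains the interior of $K$, so it lies between $K$ and $(1+2\tau)K$.
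\end{pf}

\begin{rem}\em Three comments on Theorem \ref{rop} are in order.
\begin{itemize}
\item[(a)] Auxiliary variables are needed. Take $K=B$ in the last construction. An inequality valid on $B$ removes from the sphere of radius $1+2\tau$ a cap of angular radius $O(\sqrt\tau)$. So every $\tau$-certificate has at least $c\,\tau^{-(n-1)/2}$ facets.
\item[(b)] The saving is in inequalities and variables, not in coefficients. The systems may be dense, and part (b) of Theorem \ref{body} is proved by counting their $O(r^2)$ essential coefficients.
\item[(c)] The upper and lower bounds have the same exponent but differ by a factor $\log^{3/2}(1/\tau)$. We have not determined the correct logarithmic factor.
\end{itemize}
\end{rem}

\section{Special reverse cases}

\subsection{Additional convex constraints}

As in \cite{ems}, convex constraints can be absorbed into an extended-valued objective. The objective is then no longer Lipschitz, but the tolerance can be placed on $h$.

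\begin{cor}
Let $n\ge2$, let $f$ be proper, lower semicontinuous and convex, and let $h$ be $\Lambda$-Lipschitz. Let $\bar x\in\dom f$ be feasible. Suppose that $K=\{f\le f(\bar x)-\eps\}$ lies in a ball of radius $\rho$, and that $h\le-\tau$ on $K$, where $0<\tau\le\Lambda\rho/2$. Then $\bar x$ has an $\eps$-certificate of size at most {\rm(\ref{size})}.
\end{cor}

\begin{pf}
The case $K=\emptyset$ is trivial. Otherwise apply Theorem \ref{body}(a), noting that $K+\frac\tau{2\Lambda}B\subseteq\{h<0\}$.
\end{pf}

Over a box, the whole problem reduces to a linear program with one reverse constraint, the class studied in \cite{hj}.

\begin{cor}
Let $f:\R^n\to\R$ be convex and $1$-Lipschitz, and let $0<\eps\le1/2$. There is a polyhedron $P\subseteq\R^{n+1}$ with $\xc(P)\le C\eps^{-n/4}\log(1/\eps)$ such that, for every $h$ and every minimizer $(\bar x,\bar t)$ of $t$ over $\{(x,t)\in P: h(x)\ge0\}$, the point $\bar x$ is $\eps$-optimal for $f$ over $[-1,1]^n\cap\{h\ge0\}$.
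\end{cor}

\begin{pf}
Take $d=n$ and $K=\{(x,f(x)+\eps):x\in Q\}$. Apply Theorem \ref{func} and Lemma \ref{fact}(a) to the functions $1\pm x_j$ and $t-g(x)$, where $g$ runs over the affine minorants of $f$. We get $K\subseteq P\subseteq\{(x,t):x\in Q,\ t\ge f(x)\}$. Hence $f(\bar x)\le\bar t\le f(x)+\eps$ for every feasible $x$.
\end{pf}

\subsection{Problems in two variables}

In the plane the square-root law holds exactly and for each instance. Any polygonal certificate can be rewritten with quadratically fewer inequalities, with no loss of accuracy.

\begin{thm}\label{polygon}
Every convex polygon with $N$ edges has extension complexity at most $C\sqrt N$, where $C$ is an absolute constant.
\end{thm}

By \cite{frt} this order cannot be improved. The proof needs two lemmas. The first is a version, on the line, of the separation and rescaling argument used in \cite{ksz} for polygons inscribed in a circle.

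\begin{lem}\label{line}
Let $[q_b^-,q_b^+]$, $1\le b\le A$, be real intervals of positive length with disjoint interiors, and let $p_b\in[q_b^-,q_b^+]$. There are a set $J$ of at least $A/33$ indices and weights $w_b>0$ such that
$$
2w_b|p_b-q|\le w_a|p_a-q|\qquad\mbox{for all distinct }a,b\in J\mbox{ and }q\in\{q_b^-,q_b^+\}.
$$
\end{lem}

\begin{pf}
Repeatedly select a shortest remaining interval, and remove it together with the nearest $16$ remaining intervals on each side (or all on that side, if there are fewer). At least $A/33$ intervals are selected. A selected interval of length $r$ is at distance at least $16r$ from those selected later.

Assign the weights in reverse order, starting with $1$. Suppose the next interval has index $j$ and length $r$. Let $\mu=\min_aw_a|p_a-p_j|$ over the indices already weighted, and put $w_j=\mu/(4r)$. If $q$ is an endpoint of the new interval, then for each such $a$,
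$$
w_a|p_a-q|\ge\tfrac12w_a|p_a-p_j|\ge\tfrac12\mu\ge2w_j|p_j-q|.
$$
Now let $q$ be an endpoint of an interval $b$ already weighted, and let $a$ attain the minimum. Then $w_a\le\mu/(16r)$ and $|p_j-q|\ge16r$. Using the induction hypothesis if $a\ne b$, we get
$$
w_b|p_b-q|\le w_a|p_a-q|\le\mu+w_a|p_j-q|\le\frac\mu{8r}|p_j-q|=\tfrac12w_j|p_j-q|,
$$
as required.
\end{pf}

The second lemma transfers this to an arbitrary convex chain. Let $[\alpha,\beta]$ be the projection of the polygon on the first axis. Let $\varphi$ be the maximum of the affine functions that define its lower edges. A {\em contact} is a pair $u=(x_u,s_u)$ with $x_u\in[\alpha,\beta]$ and $s_u\in\partial\varphi(x_u)$. Contacts are totally ordered coordinatewise. We identify each lower edge with the contact at its midpoint. Put
$$
\ell_u(x)=\varphi(x_u)+s_u(x-x_u),\qquad\Delta(u,v)=\varphi(x_v)-\ell_u(x_v).
$$
Then $\Delta(u,v)>0$ for distinct edges $u,v$. Direct calculation gives
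\begin{align}
0\le\Delta(u,v)&\le(s_v-s_u)(x_v-x_u),\label{rect}\\
\Delta(u,z)&=\Delta(u,v)+\Delta(v,z)+(s_v-s_u)(x_z-x_v).\label{three}
\end{align}
If $v$ lies between $u$ and $z$, in either order, all three terms on the right of (\ref{three}) are nonnegative.

For contacts $L\le R$, let $V$ be a common point of the graphs of $\ell_L$ and $\ell_R$ with abscissa in $[x_L,x_R]$. Let $\mathcal T(L,R)$ be the possibly degenerate triangle with vertices $V$, $(x_L,\varphi(x_L))$ and $(x_R,\varphi(x_R))$. It contains the graph of $\varphi$ over $[x_L,x_R]$.

Write $F_t(x,y)=y-\ell_t(x)$. If $t\le L$, then $\ell_t\le\ell_L$ to the right of $x_L$, so $F_t(V)\ge0$. By symmetry the same holds if $t\ge R$. If $L\le t\le R$, then $\ell_t\ge\ell_L$ to the right of $x_t$ and $\ell_t\ge\ell_R$ to its left, so $F_t(V)\le0$. Checking the three vertices, we obtain:
\begin{itemize}
\item[$(*)$] Let $L\le t\le R$, let $t'\le L$ or $t'\ge R$, and let $\kappa\ge0$. If $\kappa\Delta(t,z)\le\Delta(t',z)$ for $z=L$ and $z=R$, then $F_{t'}-\kappa F_t\ge0$ on $\mathcal T(L,R)$.
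\end{itemize}

\begin{lem}\label{chain}
Let $u_0\le t_1\le u_1\le\dots\le t_A\le u_A$ be contacts, where the $t_b$ are distinct edges and $A$ is a multiple of $5$. There are a set $J$ of at least $A/330$ indices and weights $w_b>0$ such that
$$
w_b\,\Delta(t_b,z)\le w_a\,\Delta(t_a,z)\qquad\mbox{for all }a,b\in J\mbox{ and }z\in\{u_{b-1},u_b\}.
$$
\end{lem}

\begin{pf}
Divide the indices into consecutive groups of five.

\smallskip\noindent
{\em Step 1: each group contains a triple of one of two types.} Consider the first group, and put $u=u_0$, $v=u_5$. The other groups are treated in the same way. We find contacts $u\le L\le t\le R\le v$, with $t=t_i$, $L\le u_{i-1}$ and $R\ge u_i$ for some $i$, that satisfy one of the following pairs of inequalities:
\begin{align*}
\mbox{(I)}&\qquad\Delta(t,L)\le(s_t-s_u)(x_L-x_u),&&\Delta(t,R)\le(s_v-s_t)(x_v-x_R);\\
\mbox{(II)}&\qquad\Delta(t,L)\le\Delta(u,R),&&\Delta(t,R)\le\Delta(v,L).
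\end{align*}
If $(u_{i-1},t_i,u_i)$ satisfies (I) for some $i\in\{2,3,4\}$, take this triple. Otherwise the same inequality of (I) fails for two indices $i<j$ in $\{2,3,4\}$. The reflection $x\mapsto-x$ exchanges the two inequalities of each type, so we may assume that the first one fails. Take $(L,t,R)=(u,t_1,t_i)$.

The failure at $i$, together with (\ref{rect}), gives
$$
(s_{t_i}-s_u)(x_{u_{i-1}}-x_u)<\Delta(t_i,u_{i-1})\le(s_{t_i}-s_u)(x_{t_i}-x_{u_{i-1}}).
$$
As $t\le u_{i-1}$, it follows that $x_t-x_u\le x_R-x_t$. By (\ref{rect}) and (\ref{three}),
$$
\Delta(t,L)\le(s_t-s_u)(x_t-x_u)\le(s_t-s_u)(x_R-x_t)\le\Delta(u,R).
$$
Since $R\le u_{j-1}$, the failure at $j$ gives
$$
\Delta(t,R)\le(s_{t_j}-s_u)(x_{u_{j-1}}-x_u)<\Delta(t_j,u_{j-1})\le\Delta(v,L).
$$
So (II) holds. In this case one of $L,R$ is an edge other than $t$, and hence $\Delta(t,L)+\Delta(t,R)>0$.

\smallskip\noindent
{\em Step 2: comparison with a line.} Keep at least $A/10$ groups whose triples have the same type. Number them consecutively, and denote their data by $u^b,L^b,t^b,R^b,v^b$. We construct intervals $[q_b^-,q_b^+]\ni p_b$ as in Lemma \ref{line} with the following property. For $(z,q)=(L^b,q_b^-)$, and also for $(z,q)=(R^b,q_b^+)$, there is $\theta\ge0$ with
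\begin{equation}\label{model}
\Delta(t^b,z)=\theta|p_b-q|,\qquad\Delta(t^a,z)\ge\tfrac12\theta|p_a-q|\quad\mbox{for all }a\ne b.
\end{equation}

For type (I), use the slopes. Omitting the index $b$, put $(q^-,p,q^+)=(s_u,s_t,s_v)$. Here $s_u<s_t<s_v$, because $t$ is neither the first nor the last edge of its group. For $z=L$ take $\theta=\Delta(t,L)/(s_t-s_u)$. Then $\theta\le x_L-x_u$ by (I), and $\theta\le x_t-x_L$ by (\ref{rect}). From (\ref{three}) we get
\begin{align*}
\Delta(t',L)&\ge(s_u-s_{t'})(x_L-x_u)\ge\theta\,(s_u-s_{t'})&&\mbox{if }t'\le u,\\
\Delta(t',L)&\ge\Delta(t,L)+(s_{t'}-s_t)(x_t-x_L)\ge\theta\,(s_{t'}-s_u)&&\mbox{if }t'\ge v.
\end{align*}
This proves (\ref{model}) for $z=L$. The case $z=R$ is symmetric.

For type (II), lay the intervals end to end, with $p_b-q_b^-=\Delta(t^b,L^b)$ and $q_b^+-p_b=\Delta(t^b,R^b)$, and take $\theta=1$. By (II) and (\ref{three}), $\Delta(u^j,R^j)$ is at least each of $\Delta(t^j,L^j)$ and $\Delta(t^j,R^j)$. Hence it is at least $(q_j^+-q_j^-)/2$. For $a<b$, repeated use of (\ref{three}) gives
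\begin{align*}
\Delta(t^a,L^b)&\ge\Delta(t^a,R^a)+\sum_{a<j<b}\Delta(u^j,R^j)\ge\tfrac12(q_b^--p_a),\\
\Delta(t^a,R^b)&\ge\Delta(t^a,R^a)+\sum_{a<j\le b}\Delta(u^j,R^j)\ge\tfrac12(q_b^+-p_a).
\end{align*}
The case $a>b$ is symmetric, with $\Delta(v^j,L^j)$ in place of $\Delta(u^j,R^j)$.

\smallskip\noindent
{\em Step 3: the weights.} Lemma \ref{line} and (\ref{model}) provide at least $A/330$ groups and weights such that $w_b\Delta(t^b,z)\le w_a\Delta(t^a,z)$ for $z\in\{L^b,R^b\}$. By $(*)$ this extends to every contact $z$ between $L^b$ and $R^b$. These include the two contacts adjacent to $t^b$ in the original sequence.
\end{pf}

\noindent{\em Proof of Theorem \ref{polygon}.}\quad
For a set $E$ of lower edges, let $S_E(t,x)=\varphi(x)-\ell_t(x)$ on $E\times[\alpha,\beta]$. At a point $(x,y)$ of the polygon, the slack of the edge $t$ is $(y-\varphi(x))+S_E(t,x)$. The upper edges are treated symmetrically, and there are at most two vertical edges. By Lemma \ref{fact}(a), it therefore suffices to show that $\rk S_E\le C\sqrt m$ whenever $E$ has $m$ elements.

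Suppose $m\ge100$. Put $k=\lfloor\sqrt m\rfloor$ and $A=5\lfloor k/5\rfloor$, so that $m/3\le kA\le m$. Divide the first $kA$ edges of $E$ into $A$ consecutive blocks of $k$ edges, and let $t_{b,i}$ be the $i$th edge of block $b$. Choose contacts $u_0\le\dots\le u_A$, with $x_{u_0}=\alpha$ and $x_{u_A}=\beta$, such that block $b$ lies between $u_{b-1}$ and $u_b$.

For each $i$, apply Lemma \ref{chain} to $t_{1,i},\dots,t_{A,i}$. This gives a set $J_i$ and weights $w_{b,i}$. The set
$$
E'=\{t_{a,i}:1\le i\le k,\ a\in J_i\}
$$
has at least $kA/330\ge m/1000$ elements. Define $G_{b,i}=w_{b,i}F_{t_{b,i}}$ if $b\in J_i$, and $G_{b,i}=0$ otherwise. For $a\in J_i$ and every $b$, the affine function $G_{a,i}-G_{b,i}$ is nonnegative on $\mathcal T(u_{b-1},u_b)$. Indeed, it vanishes if $a=b$. Otherwise $(*)$ applies, with $\kappa=w_{b,i}/w_{a,i}$ if $b\in J_i$ and with $\kappa=0$ if not.

For each $x\in[\alpha,\beta]$ fix $b=b(x)$ with $x_{u_{b-1}}\le x\le x_{u_b}$, and put $\hat x=(x,\varphi(x))$. For $t_{a,i}\in E'$,
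$$
w_{a,i}\,S_{E'}(t_{a,i},x)=G_{b(x),i}(\hat x)+\big(G_{a,i}-G_{b(x),i}\big)(\hat x).
$$
The first term is nonnegative and depends on the edge only through $i$, so its nonnegative rank is at most $k$. In the second term, write $\hat x$ as a convex combination of the three vertices of $\mathcal T(u_{b(x)-1},u_{b(x)})$. This gives a nonnegative factorization with $3A$ terms. Hence
$$
\rk S_{E'}\le k+3A\le4\sqrt m.
$$
Now remove $E'$ from $E$ and repeat until fewer than $100$ edges remain. Altogether,
$$
\rk S_E\le100+4\sqrt m\sum_{j\ge0}(0.999)^{j/2}\le C\sqrt m,
$$
which completes the proof.\hfill$\Box$

\begin{rem}\em We close with a consequence and a limitation.
\begin{itemize}
\item[(a)] Applying Theorem \ref{polygon} to Dudley's polygon with $O(\tau^{-1/2})$ edges removes the logarithm from Theorem \ref{body}(a) and from (\ref{size}) when $n=2$.
\item[(b)] For $n\ge3$ our bound is the square root of the worst-case number of facets at a given accuracy, up to a logarithm. We do not know whether it can be replaced by a bound of square-root order in the total number of faces of a given certificate.
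\end{itemize}
\end{rem}

\begin{thebibliography}{99}\small

\bibitem{am} A. Abdelkader and D. M. Mount, Convex approximation and the Hilbert geometry, arXiv:2607.28885.

\bibitem{afm} S. Arya, G. D. da Fonseca and D. M. Mount, On the combinatorial complexity of approximating polytopes, {\em Discrete Comput. Geom.} 58 (2017), 849--870.

\bibitem{bn} A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, {\em Math. Oper. Res.} 26 (2001), 193--205.

\bibitem{bhkl} A. E. Black, C. Hertrich, S. Kober and G. Loho, Two linear programs are better than one, arXiv:2610.15909.

\bibitem{bfps} G. Braun, S. Fiorini, S. Pokutta and D. Steurer, Approximation limits of linear programs (beyond hierarchies), {\em Math. Oper. Res.} 40 (2015), 756--772.

\bibitem{bi} E. M. Bronshtein and L. D. Ivanov, The approximation of convex sets by polyhedra, {\em Siberian Math. J.} 16 (1975), 852--853.

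\bibitem{dud} R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, {\em J. Approx. Theory} 10 (1974), 227--236.

\bibitem{ems} M. El Maghri and H. Sellak, $\eps$-optimality in reverse convex optimization, arXiv:2506.00638.

\bibitem{frt} S. Fiorini, T. Rothvo\ss\ and H. R. Tiwary, Extended formulations for polygons, {\em Discrete Comput. Geom.} 48 (2012), 658--668.

\bibitem{hj} R. J. Hillestad and S. E. Jacobsen, Linear programs with an additional reverse convex constraint, {\em Appl. Math. Optim.} 6 (1980), 257--269.

\bibitem{hir} J.-B. Hiriart-Urruty, Conditions for global optimality 2, {\em J. Global Optim.} 13 (1998), 349--367.

\bibitem{ks} W. H. Kautz and R. C. Singleton, Nonrandom binary superimposed codes, {\em IEEE Trans. Inform. Theory} 10 (1964), 363--377.

\bibitem{ksz} M. Kwan, L. Sauermann and Y. Zhao, Extension complexity of low-dimensional polytopes, {\em Trans. Amer. Math. Soc.} 375 (2022), 4209--4250.

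\bibitem{rot} T. Rothvo\ss, Some 0/1 polytopes need exponential size extended formulations, {\em Math. Program.} 142 (2013), 255--268.

\bibitem{shi} Y. Shitov, Sublinear extensions of polygons, arXiv:1412.0728.

\bibitem{ste} E. M. Stein, Interpolation of linear operators, {\em Trans. Amer. Math. Soc.} 83 (1956), 482--492.

\bibitem{tuy} H. Tuy, Convex programs with an additional reverse convex constraint, {\em J. Optim. Theory Appl.} 52 (1987), 463--486.

\bibitem{yan} M. Yannakakis, Expressing combinatorial optimization problems by linear programs, {\em J. Comput. System Sci.} 43 (1991), 441--466.

\end{thebibliography}

\end{document}
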